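# A Sharp Threshold for the Number of Full Updates in Online Block-Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with sparse data, each loss depends on a few coordinates, whereas the $l_2$ regularization depends on all of them. A natural block-coordinate method updates the coordinates of the current example at every iteration, and the other coordinates only occasionally. We ask how many of these expensive full updates are necessary.

We determine the minimax regret up to absolute constants for every horizon $T$ and every budget on the expected number of full updates. With $c\ln T$ full updates there is a sharp threshold at $c=2$. The regret is of order $T^{1-c/2}$ for $c<2$, and of order $\ln^2T/\ln\ln T$ for $c=2$. For $c>2$ it is asymptotically the unrestricted optimal regret multiplied by $c/(c-2)$ for linear losses, and by $9c/(c-2)$ for convex losses with coordinate-wise Lipschitz bounds. The optimal method simply multiplies the whole vector by a constant at random times. In contrast, deterministic methods need on the order of $T/\ln T$ full updates for logarithmic regret.

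**Contents.** 1 Introduction · 2 Preliminaries · 3 Randomized Shrinking Method · 4 Optimality of the Method · 5 Conclusion

## 1 Introduction

Block-coordinate methods make an online iteration cheap by changing only a part of the decision vector [5, 9, 11]. For sparse data there is an obvious choice of block, namely the set $A_t$ of features that occur in the $t$th example. Regularization conflicts with this choice, because a weight is penalized even while its feature is absent.

We study this conflict for the problem

$$\min\ \sum_{t=1}^T F^t(x),\qquad F^t(x)=f^t(x)+\frac{\lambda}{2}\|x\|^2, \tag{1}$$

where $\lambda>0$, and the convex function $f^t:\mathbb R^n\to\mathbb R$ depends only on the coordinates in $A_t$.

Our question comes from the thesis [9], which proves an $O(\sqrt T)$ regret bound for blocks sampled independently of the data. Its experiment on text data instead uses the block $A_t$, which that theory does not cover. The author argues that the complement of $A_t$ should also be updated with high probability. The experiment therefore uses a heuristic [9, Algorithm 3] that shrinks the whole vector with a fixed probability per iteration. This heuristic makes $\Theta(T)$ *full updates* and is not analyzed. How many full updates are really needed?

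We show that the answer is $2\ln T$ to leading order. Let $G$ bound the size of the examples, as in Assumption 1 below. With $c\ln T$ full updates in expectation, the best dimension-independent regret bound is

$$\frac{G^2}{\lambda}\times\begin{cases}\Theta(T^{1-c/2}) & (0\le c<2),\\[2pt] \Theta(\ln^2T/\ln\ln T) & (c=2),\\[2pt] (1+o(1))\,\dfrac{\nu^2c}{2(c-2)}\ln T & (c>2),\end{cases} \tag{2}$$

where $\nu=1$ for linear losses and $\nu=3$ for convex losses. Without a restriction, dual averaging [12] attains the optimal regret $(1+o(1))\frac{G^2}{2\lambda}\ln T$; see also [1]. Thus, for convex losses, every budget of order $\ln T$ costs a factor of at least 9.

The closest theory concerns switching budgets, where every change of the decision is counted. For smooth strongly convex losses, $S$ switches give regret $\tilde O(T/S^2)$ with dimension-dependent factors [2, 10]. Against adaptive adversaries the rate is $T/S$ up to a logarithm [10]. We show that free updates on $A_t$ improve the polynomial dependence on $S$ to $Te^{-S/2}$, with no dependence on the dimension. For deterministic methods they do not improve the order at all.

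Three other approaches are related.

- Lazy regularization [3, 4, 6] represents a dense iterate implicitly and corrects a weight whenever it is read. It needs no full update, but the stored vector is not the decision. We follow [9], where the stored vector is the decision. This is the relevant model when the weights are published to users who only read them.
- For a fixed dataset, the regularizer can be spread over the examples by using known feature frequencies [8]. No such frequencies are available for an arbitrary online sequence.
- Random skipping of a proximal step is used in [7] for a fixed objective.

Section 2 defines the model. Section 3 presents the method and bounds its regret. Section 4 proves matching lower bounds and treats deterministic methods, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $[z]_+=\max\{z,0\}$, and $\mathbf 1(\cdot)$ for an indicator.

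## 2 Preliminaries

### 2.1 Active Blocks and Full Updates

**Assumption 1.** *Each $f^t$ is convex and comes with a vector $a^t\in\mathbb R^n$ such that $\|a^t\|\le G$ and*

$$|f^t(x)-f^t(y)|\le\sum_{i=1}^n|a_i^t|\,|x_i-y_i|\qquad(x,y\in\mathbb R^n).$$

The *active block* is $A_t=\{i\mid a_i^t\ne0\}$. The assumption holds for every 1-Lipschitz convex function of $\langle a^t,x\rangle$, including the logistic loss used in [9]. A loss is *linear* if $f^t(x)=\langle a^t,x\rangle$.

The sequence of losses is fixed in advance. At iteration $t$, a method pays $F^t(x^t)$, observes $(f^t,a^t)$, and chooses $x^{t+1}$. It may use arbitrary memory, computation and randomization. An iteration $t<T$ is a *full update* if $x_i^{t+1}\ne x_i^t$ for some $i\notin A_t$. Let $N$ be the number of full updates. The regret is

$$R(T)=\sum_{t=1}^T\{F^t(x^t)-F^t(x^*)\},$$

where $x^*$ solves (1). The minimax regret with budget $S\ge0$ is

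$$V(T,S)=\sup_n\ \inf_{\text{methods}}\ \sup_{\text{sequences}}E[R(T)],$$

where the infimum is over methods with $E[N]\le S$ on every sequence.

We treat two classes of sequences together. The parameter $\nu=1$ refers to linear losses, with value $V_{\rm lin}$. The parameter $\nu=3$ refers to all losses satisfying Assumption 1, with value $V_{\rm cvx}$.

Rescaling $x$ by $G/\lambda$ multiplies the regret by $G^2/\lambda$. **Hence we set $G=\lambda=1$ from now on.** Then $\|x^*\|\le1$, because $-Tx^*$ is a sum of $T$ subgradients. Moreover,

$$\tfrac12\le V_{\rm lin}\le V_{\rm cvx}\le T. \tag{3}$$

The last inequality follows by playing $0$. For the first, take $n=1$ and $f^t(x)=\pm x$ with independent fair signs. Every method has nonnegative expected loss, and $x^*$ has expected total loss $-1/2$.

### 2.2 Dual Averaging

We use the standard linearization behind dual averaging [12].

**Lemma 1.** *Let $0\le\tau<T$, and suppose that $x^t=0$ for $t\le\tau$. Let $g^t\in\partial f^t(x^t)$ and $\theta^t=-\sum_{v=\tau+1}^tg^v$. Then*

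$$R(T)\le\tau+\sum_{t=\tau+1}^T\Big\{\langle g^t,x^t\rangle+\frac12\|x^t\|^2\Big\}+\frac{\|\theta^T\|^2}{2T}. \tag{4}$$

*Proof.* For $t\le\tau$ we have $f^t(0)-f^t(x^*)\le1$. For $t>\tau$ we have $f^t(x^t)-f^t(x^*)\le\langle g^t,x^t-x^*\rangle$. Finally, $\langle\theta^T,x^*\rangle-\frac T2\|x^*\|^2\le\|\theta^T\|^2/(2T)$. □

## 3 Randomized Shrinking Method

### 3.1 Algorithm

The method applies dual averaging on the active block. As in the heuristic of [9], it also shrinks the whole vector at random times. Here the shrinking factor is constant, and the probability decreases with $t$.

**Algorithm 1** Randomized Shrinking Method

*Input:* $c>2$, an integer $\tau\ge\max\{1,c-2\}$, and $\kappa=\dfrac{c-2}{c-2+\nu}$.

Set $x^1=\dots=x^{\tau+1}=0$ and $\theta^\tau=0$. For $t=\tau+1,\tau+2,\dots$ do the following.

1. Take $g^t\in\partial f^t(x^t)$ and set $\theta^t=\theta^{t-1}-g^t$.
2. Set $\bar x_i=\theta_i^t/t$ for $i\in A_t$, and $\bar x_i=x_i^t$ for $i\notin A_t$.
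3. Independently draw $\xi_{t+1}=\kappa$ with probability $c/(t+1)$, and $\xi_{t+1}=1$ otherwise. Set $x^{t+1}=\xi_{t+1}\bar x$.

Since $|g_i^t|\le|a_i^t|$, Steps 1 and 2 touch only $A_t$.

The threshold has a simple explanation. While a feature is absent, its ideal weight $\theta_i/t$ has a penalty that decays like $t^{-2}$. Shrinking at rate $c/t$ makes the expected penalty decay like $t^{-c}$ at best.

### 3.2 Regret Analysis

Put

$$\alpha=c(1-\kappa),\qquad\gamma=c(1-\kappa^2)-2,\qquad b=\alpha+\nu-2.$$

Substitution gives $b=1/(c-1)$ for $\nu=1$, and $b=(4c+1)/(c+1)$ for $\nu=3$. In both cases,

$$\alpha>1,\qquad\gamma=\kappa b>0,\qquad\frac12+\frac{b^2}{\gamma}=\frac{\nu^2c}{2(c-2)}. \tag{5}$$

For $\tau<s\le t$, define

$$\zeta_j=\frac{j\xi_j}{j-1},\qquad Z_{s,t}=\prod_{j=s+1}^t\zeta_j,\qquad Q_{s,t}=\sum_{v=s+1}^t\Big\{\frac1{v(v-1)}-\frac{Z_{s,v}^2}{v^2}\Big\}.$$

For a coordinate last active at iteration $s$, $Z_{s,t}$ is the ratio of its stored weight to its ideal weight. The next lemma compares the error in this ratio with the saving $Q_{s,t}$ in the penalty.

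**Lemma 2.** *Let $w=\sum_{j=s+1}^tE[Z_{s,j-1}]/(j-1)$. Then*

$$|E[Z_{s,t}]-1|\le(\alpha-1)w,\qquad E|Z_{s,t}-1|\le(\alpha+1)w, \tag{6}$$

$$E[Q_{s,t}]\ge\frac\gamma t\sum_{j=s+1}^t\frac{(t-j+1)E[Z_{s,j-1}^2]}{(j-1)^2}\ge\frac{\gamma w^2}{2t}. \tag{7}$$

*Proof.* We have $E[\xi_j]=1-\alpha/j$, $E[\xi_j^2]=1-(2+\gamma)/j$, and $\zeta_j-1=\{1-j(1-\xi_j)\}/(j-1)$. Therefore,

$$E[\zeta_j]=1-\frac{\alpha-1}{j-1},\qquad E|\zeta_j-1|\le\frac{\alpha+1}{j-1},\qquad1-E[\zeta_j^2]=\frac{1+\gamma j}{(j-1)^2}\ge\frac\gamma{j-1}. \tag{8}$$

The bounds (6) follow from independence and the identity

$$Z_{s,t}-1=\sum_{j=s+1}^tZ_{s,j-1}(\zeta_j-1). \tag{9}$$

Telescoping the squares in the same way gives

$$E[Q_{s,t}]\ge\sum_{v=s+1}^t\frac{1-E[Z_{s,v}^2]}{v(v-1)}\ge\gamma\sum_{v=s+1}^t\frac1{v(v-1)}\sum_{j=s+1}^v\frac{E[Z_{s,j-1}^2]}{j-1}.$$

Exchanging the sums yields the first inequality in (7).

The numbers $u_j=E[Z_{s,j-1}]/(j-1)$ are nonnegative and nonincreasing. Hence

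$$w^2\le2\sum_ju_j\sum_{k\ge j}u_k\le2\sum_j(t-j+1)u_j^2.$$

Jensen's inequality now yields the second inequality in (7). □

**Theorem 1.** *Suppose that Assumption 1 holds, and that the losses are linear if $\nu=1$. For every $T>\tau$, Algorithm 1 satisfies*

$$E[N]\le c\ln\frac T\tau,\qquad E[R(T)]\le\tau+\frac{\nu^2c}{2(c-2)}\ln\frac T\tau. \tag{10}$$

*Proof.* The first bound follows from $E[N]\le\sum_{t=\tau+1}^{T-1}c/(t+1)$.

Apart from $\tau$, the right side of (4) is a sum over coordinates. Fix $i$, and cut $(\tau,T]$ into intervals $(s,t]$ at the iterations where $i$ is active. Telescope $(\theta_i^t)^2/(2t)$ along these intervals.

On the first interval $x_i=0$, so its contribution is $(g_i^t)^2/(2t)$. On any other interval, write $\theta=\theta_i^s$ and $g=g_i^t$. Then $x_i^v=\theta Z_{s,v}/v$ for $s<v\le t$, and the contribution is

$$\frac{g\theta Z_{s,t}}t+\sum_{v=s+1}^t\frac{\theta^2Z_{s,v}^2}{2v^2}+\frac{(\theta-g)^2}{2t}-\frac{\theta^2}{2s}
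=\frac{g^2}{2t}+\frac{g\theta}t(Z_{s,t}-1)-\frac{\theta^2}2Q_{s,t}. \tag{11}$$

The endpoints $s,t$ are deterministic, and $\theta$ is independent of $\xi_{s+1},\xi_{s+2},\dots$. For linear losses, $g=a_i^t$ is deterministic and we use the first bound in (6). Otherwise we use $|g|\le|a_i^t|$ and the second bound. By (7), the expectation of (11) given $\theta$ is in either case at most

$$\frac1t\Big\{\frac{(a_i^t)^2}2+b|a_i^t|\,|\theta|w-\frac\gamma4\theta^2w^2\Big\}\le\Big(\frac12+\frac{b^2}\gamma\Big)\frac{(a_i^t)^2}t.$$

Summing over the intervals and coordinates, and using (5), proves the theorem. □

For example, $c=4$, $\tau=2$ and $\kappa=2/5$ give expected regret at most $2+9\ln T$, with at most $4\ln T$ expected full updates.

The coordinate-wise bounds in Assumption 1 can be dropped at the price of one logarithm.

**Proposition 1.** *Suppose only that each $f^t$ is convex, 1-Lipschitz, and depends only on the coordinates in a given block $A_t$. Then (10) holds for $\nu=3$, with its last term multiplied by $1+\ln T$.*

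*Proof.* Lemma 1 and (11) remain valid. Fix $t$, and consider the coordinates having an interval $(s_i,t]$ with $s_i>\tau$. Put

$$U_j^2=\sum_{i:\,s_i<j}(\theta_i^{s_i})^2Z_{s_i,j-1}^2,\qquad U_j\ge0.$$

This variable is independent of $\zeta_j$. By (9) and $\|g^t\|\le1$, the middle terms of (11) sum to at most $t^{-1}\sum_j|\zeta_j-1|U_j$. By (7) and (8), the last two terms of (11) have total expectation at most

$$\frac1t\sum_{j=\tau+2}^tE\Big[\frac{bU_j}{j-1}-\frac{\gamma(t-j+1)U_j^2}{2(j-1)^2}\Big]\le\frac{b^2}{2\gamma t}\sum_{j=\tau+2}^t\frac1{t-j+1}\le\frac{b^2(1+\ln T)}{2\gamma t}.$$

Add $\|g^t\|^2/(2t)\le1/(2t)$, sum over $t$, and use (5). □

## 4 Optimality of the Method

### 4.1 Lower Bound

We construct losses in which a feature disappears for a random time and then returns with a large gradient. The law of the absence is modeled on the nearly extremal functions for Hardy's inequality.

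**Lemma 3.** *For each $\varepsilon>0$ there is an integer $L$ with the following property. For an integer $h\ge1$, let $P(\ell=u)$ be proportional to $(u+h)^{-3}$ on $\{1,\dots,Lh\}$. Put*

$$\rho(u)=\frac{P(\ell\ge u)}{P(\ell=u)},\qquad M=E[\ell^2].$$

*Then $\rho\le Lh$, $M\ge h^2$, and*

$$E[\ell\rho(\ell)]=\frac{M+E[\ell]}2,\qquad\frac M4\le E[\rho(\ell)^2]\le(1+\varepsilon)\frac M4.$$

*Proof.* The probabilities decrease, so $\rho\le Lh$. Next, $E[\ell\rho(\ell)]=\sum_uuP(\ell\ge u)=E[\ell(\ell+1)/2]$. The Cauchy–Schwarz inequality then gives $E[\rho^2]\ge M/4$.

Since $\sum_{u\ge1}(u+h)^{-3}\le1/(2h^2)$, we have

$$M\ge2h^2\sum_{u=h}^{Lh}\frac1{8u}\ge\frac{h^2}4\ln L.$$

Comparison with an integral gives $\rho(u)\le1+(u+h)/2\le(u+3h)/2$. Consequently,

$$\sqrt{E[\rho^2]}\le\tfrac12\sqrt M\,\big(1+6/\sqrt{\ln L}\big).$$

A sufficiently large $L$ has all the required properties. □

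All our lower bounds for randomized methods follow from the next inequality.

**Proposition 2.** *For each $\varepsilon\in(0,1/4]$ there is $C_\varepsilon\ge0$ such that, for both classes and all $T\ge1$, $S\ge0$ and $\phi\ge0$,*

$$\frac{V(T,S)}{1-3\varepsilon}\ge\frac{(2\phi+\nu)^2}2\Big(\ln\frac T{(1+\phi)^2}-C_\varepsilon\Big)-\big\{\phi^2+(\nu-1)\varepsilon(1+\phi)^2\big\}S. \tag{12}$$

*Proof.* **Step 1: the losses.** Take $L$ from Lemma 3. In this proof, set

$$\kappa=\frac1{1+\phi},\qquad B^2=\frac{4(1-3\varepsilon)}{\kappa^2}\ge1,\qquad K=\Big\lceil\frac{144L}\varepsilon\Big\rceil,$$

$$h_j=8^j\lceil K^2B^2\rceil,\qquad t_j=2^jKh_j,\qquad\pi_j=\frac{2^{-j}}{32t_j}\qquad(j\ge0).$$

Thus $t_{j+1}=16t_j$ and $t_0\le8K^3(1+\phi)^2$. If $T<t_1$, the right side of (12) is negative for large $C_\varepsilon$, and we are done. Otherwise, let $J\ge1$ be the largest index with $t_J\le T$.

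We use $J$ groups of $n_0$ coordinates, indexed by $j=0,\dots,J-1$. Below, $o(1)$ refers to $n_0\to\infty$ with everything else fixed. Let $M_j$ be the second moment in Lemma 3 for $h=h_j$, and define $y_j>0$ by

$$n_0\pi_jy_j^2M_j=B^2. \tag{13}$$

Each coordinate of group $j$ independently draws two independent variables $\sigma$ and $\ell$.

- The length $\ell$ has the law in Lemma 3 for $h=h_j$.
- The time $\sigma$ takes each integer value in $(t_j,\,t_{j+1}-Lh_j]$ with probability $\pi_j$. Otherwise $\sigma=\infty$, which has probability at least $1/2$.

Write $y=y_j$. For finite $\sigma$, put

$$r=\sigma+\ell,\qquad k=\kappa y\rho(\ell),\qquad\delta=\frac{y\ell+(\nu-2)k}r,\qquad z=y-\delta.$$

For $\sigma=\infty$, put $r=\infty$, $k=\delta=0$ and $z=y$. We have $|\delta|\le2yL/K$, so $0<z\le3y/2$.

The function $f^t$ is a sum over the coordinates. The term of this coordinate, as a function of its value $x\in\mathbb R$, is

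$$\begin{cases}-yx & (t\le\sigma),\\ 0 & (\sigma<t<r),\\ -kx+(\nu-1)k[x-z]_+ & (t=r),\\ -zx & (t>r).\end{cases}$$

The corresponding entries of $a^t$ are $-y,0,-k,-z$. These losses are convex, vanish at $0$, and are linear when $\nu=1$. They satisfy Assumption 1 whenever $\|a^t\|\le1$ for all $t$. We then call the sequence *admissible*.

**Step 2: admissibility.** By (13), $n_0y_j^2\le32\cdot2^{-j}/K$. Hence

$$\|a^t\|^2\le\frac94\sum_jn_0y_j^2+\sum_{i:\,r_i=t}k_i^2\le\varepsilon+\sum_{i:\,r_i=t}k_i^2.$$

At most one group contributes to the last sum. Its expectation is at most $(1+\varepsilon)\kappa^2B^2/4\le1-2\varepsilon$. Since $y_j^2$ is proportional to $1/n_0$, the sum is an average of $n_0$ independent bounded variables whose common law does not depend on $n_0$. The sequence is therefore admissible with probability $1-o(1)$.

Take a method with budget $S$ whose worst-case expected regret in dimension $Jn_0$ is at most $V(T,S)+1/n_0$. Extend it by playing $0$ after it first observes $\|a^t\|>1$.

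On an admissible sequence with $f^t(0)=0$, we have $F^t(x)\ge\|x\|^2/4-1$. Comparison with $0$ and (3) then give

$$E\sum_t\|x^t\|^2\le4(2T+1).$$

This also holds on an inadmissible sequence. Indeed, replacing the first offending loss and all later losses by zero preserves every iterate produced before the switch to $0$.

The vectors $a^t$ are bounded independently of $n_0$, so the expected regret on every generated sequence is bounded independently of $n_0$. Also $N\le T$. Averaging over the losses from now on, we obtain

$$E[R(T)]\le V(T,S)+o(1),\qquad E[N]\le S+o(1). \tag{14}$$

**Step 3: a reference sequence.** In each coordinate, let $\hat x^t=y$ for $t\le r$ and $\hat x^t=z$ afterwards. For finite $\sigma$, its loss, including regularization, exceeds that of the constant $z$ by

$$-(\sigma y+k)\delta+\frac r2(y^2-z^2)+(\nu-1)k\delta=\frac{y^2\{\ell+(\nu-2)\kappa\rho(\ell)\}^2}{2r}.$$

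For $\sigma=\infty$ the difference is zero. Lemma 3 and $E[\ell]\le\sqrt{M_j}\le M_j/h_j$ give

$$E\big[\{\ell+(\nu-2)\kappa\rho(\ell)\}^2\big]\ge M_j\Big\{\Big(1+\frac{(\nu-2)\kappa}2\Big)^2-\frac1{h_j}\Big\}.$$

Moreover, $r\le\sigma+Lh_j$ and

$$\sum_{v=t_j+1}^{t_{j+1}-Lh_j}\frac1{v+Lh_j}\ge\ln16-\frac{2Lh_j}{t_j}\ge\ln16-2^{-j}.$$

We sum over all coordinates using (13). The errors $1/h_j$ and $2^{-j}$ are summable, and $J\ln16\ge\ln(T/t_0)-\ln16$. Thus, for an absolute constant $C$,

$$E\sum_t\{F^t(\hat x^t)-F^t(z)\}\ge(1-3\varepsilon)\frac{(2\phi+\nu)^2}2\ln\frac T{t_0}-CB^2. \tag{15}$$

**Step 4: comparison with the method.** Fix one coordinate and omit its index. At iteration $t$, condition on the method's randomness, the data of all other coordinates, and the pair $(\min\{\sigma,t\},\min\{r,t\})$. These determine $x^t$ and $\hat x^t$. The conditional mean of $-a^t$ is

$$m_t=\begin{cases}y & (t\le\sigma),\\ \kappa y & (\sigma<t\le r),\\ z & (t>r).\end{cases}$$

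In the middle case, the return occurs at $t$ with conditional probability $1/\rho(t-\sigma)$, and then $k=\kappa y\rho(t-\sigma)$.

The expected loss of the method minus that of the reference, in this coordinate, is therefore

$$E\Big[\frac12\sum_t\big\{(x^t-m_t)^2-(\hat x^t-m_t)^2\big\}+(\nu-1)k\big([x^r-z]_+-\delta\big)\Big], \tag{16}$$

where the last term is zero if $\sigma=\infty$.

For finite $\sigma$, let $e=x^{\sigma+1}-y$. Let $\omega$ count the iterations $t\in(\sigma,r]$ for which a full update occurred at some $v$ with $\sigma<v<t$. For $\sigma=\infty$, put $e=\omega=0$. We bound the terms of (16) as follows.

- Each of these $\omega$ iterations contributes at least $-(1-\kappa)^2y^2/2$.
- Every other iteration in $(\sigma,r]$ has $x^t=y+e$ and contributes at least $-y|e|$.
- Iterations after $r$ contribute nonnegative amounts.
- The last term is at least $-2k|e|$ if $\omega=0$, and at least $-(\nu-1)k\delta$ otherwise.

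Since $y\ell+2k\le3yLh_j$, the quantity (16) is at least

$$E\Big[\frac12\sum_{t\le\min\{\sigma,T\}}(x^t-y)^2-3yLh_j|e|\Big]-E\Big[\frac{(1-\kappa)^2y^2}2\,\omega+(\nu-1)k\delta\,\mathbf 1(\omega>0)\Big]. \tag{17}$$

**Step 5: the gain from anticipating an absence.** Let $v$ be a possible finite value of $\sigma$. On the event $\sigma\ge v$, the first $v$ losses of this coordinate all equal $-yx$. Hence, on this event, $x^{v+1}-y$ equals a variable $X_v$ that is independent of $(\sigma,\ell)$.

There are at most $15t_j$ such values $v$, and $P(\sigma>v)\ge1/2$. The first expectation in (17) is thus at least

$$\sum_vE\Big[\frac14X_v^2-3\pi_jyLh_j|X_v|\Big]\ge-135\,t_j\pi_j^2y^2L^2h_j^2.$$

By (13), its sum over group $j$ is at least $-5\cdot2^{-j}L^2B^2$. Its sum over all coordinates is at least $-10L^2B^2$.

**Step 6: the gain from a full update.** Define

$$W_v=\sum_i\mathbf 1(\sigma_i<v<r_i)\Big\{\frac{(1-\kappa)^2y_{j(i)}^2}2(r_i-v)+(\nu-1)k_i\delta_i\Big\},$$

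where $j(i)$ is the group of $i$. Summed over the coordinates, the expression inside the second expectation of (17) is at most the sum of $W_v$ over the full updates $v$.

At most one group contributes to $W_v$. For a coordinate in that group, summing over the values of $v-\sigma$ gives

$$E[\mathbf 1(\sigma<v<r)(r-v)]\le\frac{\pi_jM_j}2,\qquad E[\mathbf 1(\sigma<v<r)\,k]\le\pi_jy\,E[\ell\rho(\ell)]\le\pi_jyM_j.$$

Using (13) and $|\delta|\le2yL/K\le\varepsilon y/4$, we get

$$E[W_v]\le\mu:=\frac{B^2}4\{(1-\kappa)^2+(\nu-1)\varepsilon\}=(1-3\varepsilon)\{\phi^2+(\nu-1)\varepsilon(1+\phi)^2\}.$$

As in Step 2, $W_v$ is an average of independent bounded variables, so $E|W_v-E[W_v]|=o(1)$. Consequently, even when the full updates depend on the data,

$$E\sum_{v\text{ full}}W_v\le\mu E[N]+\sum_{v<T}E|W_v-E[W_v]|=\mu E[N]+o(1).$$

Finally, $R(T)\ge\sum_t\{F^t(x^t)-F^t(z)\}$. Combining (14), (15) and Steps 4–6, and letting $n_0\to\infty$, we obtain

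$$V(T,S)\ge(1-3\varepsilon)\frac{(2\phi+\nu)^2}2\ln\frac T{t_0}-(C+10L^2)B^2-\mu S.$$

This proves (12), because $t_0\le8K^3(1+\phi)^2$ and $B^2\le4(1-3\varepsilon)(2\phi+\nu)^2$. □

### 4.2 Minimax Regret

We first determine the order of the regret for every budget.

**Theorem 2.** *For $T\ge3$ and $S\ge0$, both $V_{\rm lin}(T,S)$ and $V_{\rm cvx}(T,S)$ lie within absolute constant factors of*

$$\Psi=Te^{-S/2}+\frac{\ln^2T}{1+[S-2\ln(T/\ln^2T)]_+}+\ln T.$$

*Proof.* Put $\Lambda=\ln(T/\ln^2T)$ and $D=1+[S-2\Lambda]_+$. The inequality $2\ln u\le3u/4$ shows that $\Lambda\ge\frac14\ln T$.

*Upper bound.* Let $\tau=\lceil e\Psi\rceil\ge3$. If $\tau\ge T$, use (3). Otherwise put $\Gamma=S-2\ln(T/\tau)$.

The first term of $\Psi$ gives $\Gamma\ge2$. When $D>1$, the second term gives $\Gamma\ge D+1-2\ln D$. Thus $\Gamma\ge D/4$ in all cases. Apply Theorem 1 with $c=2+\min\{2,\Gamma/\ln(T/\tau)\}$. Then $E[N]\le S$ and

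$$E[R(T)]\le\tau+9\ln T+72\frac{\ln^2T}D=O(\Psi).$$

*Lower bound.* It suffices to treat $V=V_{\rm lin}$. With $C=C_{1/4}$, Proposition 2 reads

$$4V\ge\frac{(2\phi+1)^2}2\Big(\ln\frac T{(1+\phi)^2}-C\Big)-\phi^2S.$$

We make three choices of $\phi$.

First, $\phi=0$ together with (3) gives $V=\Omega(\ln T)$.

Second, take $(1+\phi)^2=Te^{-S/2-C-1}$ if this number is at least 1. Then

$$4V\ge\frac{(2\phi+1)^2}2\Big(\frac S2+1\Big)-\phi^2S\ge\frac{(1+\phi)^2}2=\Omega(Te^{-S/2}).$$

If the number is less than 1, the same conclusion follows from (3).

Third, let $\beta=\min\{e^{-C/2},1/4\}$, and take $1+\phi=\beta\ln T/D$ if this number is at least 1. Then $\ln(T/(1+\phi)^2)-C\ge\Lambda$ and $\phi D\le\Lambda$. Therefore,

$$4V\ge\Big(2\phi+\frac12\Big)\Lambda-\phi^2D\ge\Big(\phi+\frac12\Big)\Lambda\ge\frac{\beta\ln^2T}{8D}.$$

If the number is less than 1, then $\ln^2T/D=O(\ln T)$ and the first choice suffices. □

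Setting $S=c\ln T$ gives the first two lines of (2). For the larger class in Proposition 1, the same parameters give regret $O(Te^{-S/2}+\ln^3T)$. Hence the threshold $c=2$, and the rate $T^{1-c/2}$ below it, hold for that class too.

Above the threshold, Algorithm 1 also has the optimal leading constant.

**Theorem 3.** *For every fixed $c>2$,*

$$\lim_{T\to\infty}\frac{V_{\rm lin}(T,c\ln T)}{\ln T}=\frac c{2(c-2)},\qquad\lim_{T\to\infty}\frac{V_{\rm cvx}(T,c\ln T)}{\ln T}=\frac{9c}{2(c-2)}.$$

*Proof.* The upper bounds follow from Theorem 1 with $\tau=\lceil c\rceil$. For the lower bounds, take $\phi=\nu/(c-2)$ in (12), divide by $\ln T$, and let $T\to\infty$ and then $\varepsilon\to0$. The lower limit is at least

$$\frac{(2\phi+\nu)^2}2-c\phi^2=\frac{\nu^2c}{2(c-2)}.\qquad\square$$

### 4.3 Comparison with Deterministic Methods

The random timing is essential. The next theorem extends the order $T/S$, known for switching budgets against adaptive adversaries [10], to methods that update the active block for free.

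**Theorem 4.** *Let $T\ge3$, and let $S\ge0$ be an integer. For both classes, the minimax regret of deterministic methods with at most $S$ full updates is*

$$\Theta\Big(\frac T{S+1}+\ln T\Big).$$

*Proof.* *Upper bound.* We use the usual blocking argument. Let $m=\min\{S+1,T\}$, $t_j=\lceil Tj^2/m^2\rceil$ and $\Delta_j=t_j-t_{j-1}$. Play $\theta^{t_{j-1}}/t_j$ throughout $(t_{j-1},t_j]$ for $j=1,\dots,m$, where $\theta$ is defined in Lemma 1 with $\tau=0$. The decision changes at most $S$ times.

Telescope the last term of (4) along these intervals. The cross terms cancel, and the terms in $\|\theta^{t_{j-1}}\|^2$ have a nonpositive sum. Hence $R(T)\le\sum_j\Delta_j^2/(2t_j)$. Since $\Delta_j\le1+2Tj/m^2\le1+2t_j/j$,

$$R(T)\le\sum_{j=1}^m\Big(\frac{\Delta_j}{2t_j}+\frac1j+\frac{2T}{m^2}\Big)\le\frac32(1+\ln T)+\frac{2T}m.$$

*Lower bound.* The term $\ln T$ follows from Theorem 2. For the other term, take $n=1$ and $f^t(x)=-\beta_tx$ with $\beta_t\in[0,1]$. Then

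$$R(t)=\sum_{v\le t}\Big\{\frac{(x^v)^2}2-\beta_vx^v\Big\}+\frac1{2t}\Big(\sum_{v\le t}\beta_v\Big)^2.$$

The method is deterministic, so the sequence can be constructed in advance by simulating it.

Set $\beta_t=1/2$ for $t\le\lceil T/2\rceil$. The regret is then nonnegative, and the running mean $q=t^{-1}\sum_{v\le t}\beta_v$ stays in $[1/4,3/4]$ afterwards. Put $\delta=1/(300(S+1))$. Repeat the following rule, where $t$ is the current time and $x=x^{t+1}$.

- If $x\le q-\delta$, set $\beta_{t+1}=1$. Comparison with the fixed point $q$ shows that the regret increases by at least $(q-x)(1-\frac{q+x}2)\ge\delta/4$.
- Otherwise, supply zero losses until the method makes a full update or the horizon ends. If this takes $\ell$ iterations, the regret increases by
$$\frac\ell2(x^2-q^2)+\frac{q^2\ell^2}{2(t+\ell)}\ge-\delta\ell+\frac{\ell^2}{32T}.$$

There are at most $S+1$ stretches of the second kind. If their total length is $H$, then

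$$R(T)\ge\frac\delta4\Big(\frac T3-H\Big)-\delta H+\frac{H^2}{32T(S+1)}\ge\frac{\delta T}{12}-\frac{25}2\delta^2T(S+1)=\frac T{7200(S+1)}.\qquad\square$$

## 5 Conclusion

For $l_2$-regularized online learning, the coordinates outside the active block need to be updated only with probability $c/t$, for any $c>2$. No method, including one with a data-dependent schedule, attains dimension-independent polylogarithmic regret with $c\ln T$ expected full updates for $c<2$. Above the threshold, random multiplication by a constant is optimal even in the leading constant. Deterministic methods need exponentially more full updates for logarithmic regret.

Our randomized lower bound lets the dimension and the active blocks grow with $T$, and we have not determined the threshold for a fixed dimension. It also remains open whether the extra logarithm in Proposition 1 is necessary, and what the corresponding trade-off is for $l_1$ regularization.
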